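# Testing a Fixed Causal Graph with Hidden Variables Is NP-Hard: What Conditional Independence Tests Can and Cannot Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph is commonly checked against data by testing the conditional independence relations (CIs) it implies. With hidden variables, a sufficient set of CIs can be listed in polynomial delay, and each CI can be tested efficiently on discrete data. A finite sample, however, shows only that a CI holds approximately. We prove that this difference changes the complexity of the problem. Let $D$ be the size of the full probability table. There is a single graph on 17 variables for which, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\mathrm{poly}(D)$-time algorithm can distinguish data generated by the graph from data at distance $1/D$ from every distribution satisfying its CIs. For $n$ binary variables and any constant distance, testing takes time $2^{2^{\Theta(n)}}$ under the randomized exponential time hypothesis. Unconditionally, CI tests certify a binary model only at a triply exponentially small tolerance, and this is tight. We also identify what CI tests do certify. If every variable may take one extra "missing" value, a polynomially small tolerance suffices for every fixed graph.

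## 1 Introduction

Causal conclusions are only as reliable as the graph behind them, so the graph should be checked against data. The standard method has two steps: list the CIs that the graph implies, and test each one. Richardson (2003) gave a sufficient list for graphs with hidden variables. Jeong, Ejaz, Tian, and Bareinboim (2025) recast it as the c-component local Markov property (C-LMP) and gave an algorithm, ListCI, that outputs it in polynomial delay. A single discrete CI can be tested efficiently (Canonne et al. 2018). The length of the list thus appears to be the only remaining obstacle.

The equivalence between local and global Markov properties concerns exact CIs, whereas a statistical test establishes approximate ones. This leaves a basic question: *if the data pass every CI test, are they close to a distribution that satisfies all the CIs at once? If not, can another efficient test decide this?* Without hidden variables, the first answer is yes. With hidden variables, we show that both answers are no.

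**Summary of contributions.**

1. We show that model testing from samples is NP-hard for one fixed graph, which implies a constant number of CIs (Thm. 2). The test may use time polynomial in the whole probability table, and it need only accept strictly positive distributions generated by structural causal models. For binary variables, we obtain doubly exponential upper and conditional lower bounds.
2. We determine the tolerance at which CIs certify a model on $n$ binary variables. In the worst case it is $2^{-2^{2^{\Theta(n)}}}$ (Thm. 1).
3. We give a finite-sample guarantee for ListCI on every graph and every discrete distribution. It certifies the model up to a small fraction of missing values, in polynomial time for each fixed graph (Thm. 3, Cor. 1).

Previous work is discussed in Appendix A. Proofs are in Appendix B.

## 2 Preliminaries

**Notation.** Bold letters denote sets of variables, and $[\cdot]$ denotes an indicator. There are $n$ observed variables $\mathbf V$, each with a given finite set of at least two states. The number of joint states is $D\ge 2^n$. Total variation distance is written $d(\cdot,\cdot)$.

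**Causal graphs.** A causal graph $\mathcal G$ has directed and bidirected edges and no directed cycle. It is *Markovian* if it has no bidirected edge. The parents $Pa(\mathbf S)$ and ancestors $An(\mathbf S)$ include $\mathbf S$ itself, and $\mathbf S$ is *ancestral* if $An(\mathbf S)=\mathbf S$. A *c-component* of the induced subgraph $\mathcal G_{\mathbf S}$ is a connected component of its bidirected part. An *ancestral c-component* (AC) is a c-component of $\mathcal G_{\mathbf A}$ for some ancestral $\mathbf A$.

**Markov properties.** Let $\mathcal M(\mathcal G)$ be the set of distributions on the given states that satisfy the global Markov property, meaning that every d-separation in $\mathcal G$ holds as a CI. Fix a topological order. We use one feature of C-LMP, which has at most $n2^n$ CIs. Let $X$ be the last vertex of an ancestral set $\mathbf A$, and let $\mathbf C$ be its c-component in $\mathcal G_{\mathbf A}$. Then a single CI of C-LMP implies
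$$X\perp\!\!\!\perp \mathbf A\setminus Pa(\mathbf C)\mid Pa(\mathbf C)\setminus\{X\}.\tag{1}$$

**Structural causal models.** In a structural causal model (SCM) with graph $\mathcal G$, each variable is a function of its parents and of mutually independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them. Every such SCM induces a member of $\mathcal M(\mathcal G)$.

**Definition 1 (Model Test).** An *$\varepsilon$-test* receives $\mathcal G$, the state spaces, and independent samples from an unknown $P$. With probability at least $2/3$, it must

- accept if $P$ is strictly positive and induced by an SCM with graph $\mathcal G$;
- reject if $d(P,\mathcal M(\mathcal G))\ge\varepsilon$.

The definition is deliberately weak. A test is free to use Verma constraints, inequality constraints, or anything else. The tests we construct accept all of $\mathcal M(\mathcal G)$.

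**Definition 2 (Violation).** The *violation* of a CI by $P$ is the distance from $P$ to the nearest distribution satisfying that one CI. The largest violation among the CIs implied by $\mathcal G$ is $\mathrm{viol}(P)$.

Given $m$ samples from $P$, a level-$\alpha$ test of any implied CI rejects with probability at most $\alpha+m\cdot\mathrm{viol}(P)$.

## 3 Approximate Conditional Independence

We first recall why CI testing works without hidden variables (Sec. 3.1). We then introduce the mechanism that defeats it (Sec. 3.2) and measure the failure (Sec. 3.3).

### 3.1 A Naive Approach to Testing from Samples

The following standard bound justifies testing one CI at a time.

**Proposition 1 (Markovian Graphs).** *If $\mathcal G$ is Markovian, then $d(P,\mathcal M(\mathcal G))\le 4n\cdot\mathrm{viol}(P)$.*

Bidirected edges introduce a new effect: coarse statistics can force an event to have probability exactly zero.

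**Example 1.** Consider binary variables with the graph $T\to X\leftrightarrow M\leftrightarrow Y\leftarrow U$ and the additional edge $T\to U$. Suppose $M$ is nearly fair, $X$ nearly always equals $M$ when $T=1$, and $Y$ nearly always equals $M$ when $U=1$. If $T=U=1$ has positive probability, the CIs carry these three statements over to that event. Then $X$ and $Y$ are nearly fair and nearly equal on it. But the graph makes them independent given $T$ and $U$. So the event has probability zero. ∎

### 3.2 Guards

We use this effect to impose arbitrary constraints on the support of a distribution.

**Definition 3 (Rule System).** A *rule system* consists of a graph $\mathcal G_0$ on $\mathbf V_0$, a distribution $P_0$, and a list of rules. A *rule* $(\mathbf U,F)$ forbids a nonempty set $\mathbf U\subseteq\mathbf V_0$ from taking a value in $F$. The *width* $\Delta$ is the largest number of joint states of any such $\mathbf U$.

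We extend a rule system to a larger pair $(\mathcal G,P)$. The first step is always to add a fair bit $T$ as a parent of every variable in $\mathbf V_0$. Given $T=1$, the law of $\mathbf V_0$ is $P_0$. Given $T=0$, it is uniform.

The extension *enforces the rules at radius $\varepsilon$* if the following holds for every $Q\in\mathcal M(\mathcal G)$ with $d(P,Q)\le\varepsilon$. The distribution $Q_0=Q(\mathbf v_0\mid T=1)$ lies in $\mathcal M(\mathcal G_0)$, is within $4\varepsilon$ of $P_0$, and obeys every rule with probability one.

**Definition 4 (Simple Guard).** After adding $T$, add three bits for each rule $(\mathbf U,F)$, with edges $T\to X\leftrightarrow M\leftrightarrow Y\leftarrow\mathbf U$. Under $P$, the bit $M$ is a fresh fair coin, $X=M\cdot T$, and $Y=M\cdot[\mathbf U\in F]$.

**Lemma 1 (Correctness of the Simple Guard).** *The simple guard enforces the rules at every radius $\varepsilon<1/(16\Delta)$.*

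### 3.3 The Tolerance That CI Tests Need

Independence multiplies probabilities, and rules can equate them. Together they can express $w_{t+1}=w_t^2$ and $w_\ell=0$. Starting from $w_0=1/2$, these equations fail by only $2^{-2^\ell}$, yet every exact solution has $w_0=0$. The index $t$ needs only $O(\log\ell)$ binary variables.

**Theorem 1 (Triply Exponential Tolerance).** *For every $\varepsilon\in(0,1)$ there are $c,c'>0$ such that the following hold for all large $n$.*

1. *Some graph $\mathcal G$ and distribution $P$ on $n$ binary variables satisfy*
$$\mathrm{viol}(P)\le 2^{-2^{2^{cn}}}\qquad\text{and}\qquad d(P,\mathcal M(\mathcal G))\ge\varepsilon .$$
*Nevertheless, $O(\log n)$ samples suffice to distinguish this $P$ from all of $\mathcal M(\mathcal G)$.*
2. *For every graph and distribution on $n$ binary variables, $\mathrm{viol}(P)\le 2^{-2^{2^{c'n}}}$ implies $d(P,\mathcal M(\mathcal G))<\varepsilon$.*

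Thus a small sample can refute the CIs jointly, while refuting any one of them takes a triply exponential sample.

## 4 Hardness of Model Testing

Theorem 1 leaves room for a better test. We rule this out by a reduction from 3-coloring. The difficulty is that the reduction must imitate an SCM built from a coloring without knowing the coloring.

Let $H$ be a simple undirected graph with at least one edge. Its vertices are $0,\dots,N-1$, where $N$ is a power of two, and the colors are $1,2,3$. Define a distribution $\pi$ on vertex pairs: choose a uniformly random oriented edge $(i,j)$, and output $(i,j)$ or $(i,i)$ with equal probability. Colors $(c,c')$ *fit* $(i,j)$ if $[c=c']=[i=j]$. Let
$$\gamma(H)=\min_{f,g}\ \pi\{(i,j):(f(i),g(j))\text{ does not fit }(i,j)\},$$
where $f$ and $g$ range over all assignments of colors to vertices.

If every coloring makes at least a fraction $\gamma_0$ of the edges monochromatic, then $\gamma(H)\ge\gamma_0/2$. Indeed, an oriented edge with $g(i)=g(j)$ causes a failure on $(i,j)$ or on $(i,i)$.

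### 4.1 A Guard That Depends on a Coloring

Our second guard can be realized by an SCM when $H$ is 3-colorable, and it enforces the rules when $H$ is not.

**Definition 5 (Coloring Guard).** Assume $P_0$ obeys all rules. After adding $T$, add variables $I\to J$ with law $\pi$, independent of $(T,\mathbf V_0)$. For each rule $(\mathbf U,F)$, add color permutations $\Pi,\Pi',M$ and colors $Y,Y'$. The new directed edges are
$$T\to\Pi,\Pi',\qquad \mathbf U\to Y,Y',\qquad I\to Y,\qquad J\to Y'.$$
The sets $\{\Pi,Y,M\}$ and $\{\Pi',Y',M\}$ are bidirected triangles. Under $P$, these variables are drawn independently for each rule as follows.

- If $T=1$, then $\Pi,\Pi'$ are independent and uniform, $M=\Pi'\Pi^{-1}$, and $Y=Y'=1$.
- If $T=0$, then $\Pi=\Pi'=\mathrm{id}$ and $M$ is uniform. If $\mathbf U\notin F$, then $Y=Y'=1$. Otherwise $(Y,M^{-1}Y')$ is uniform among the pairs that fit $(I,J)$, independently of $M$.

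**Lemma 2 (Correctness of the Coloring Guard).**

1. *Suppose $H$ is 3-colorable and $P_0$ is within $\delta$ of an SCM distribution for $\mathcal G_0$. Then $P$ is within $\delta$ of an SCM distribution for $\mathcal G$.*
2. *The coloring guard enforces the rules at every radius $\varepsilon<\gamma(H)/(8\Delta)$.*

### 4.2 Rules That Hide a Coloring

We next construct rules whose exact solutions encode a coloring, although samples reveal almost nothing about it.

**Example 2.** Let $X$ be a uniform $N$-bit integer. Encode a color $\chi$ by the numbers $X_a=X+[\chi\le a]$ for $a=0,1,2,3$. Each $X_a$ alone is within $2^{-N}$ of uniform. Yet the expectations determine $\chi$, since $\mathbb E X_c-\mathbb E X_{c-1}=[\chi=c]$.

For two independently encoded colors, the identity $(X_c-X_{c-1})(X'_{c'}-X'_{c'-1})=0$ excludes the pair $(c,c')$. Independence passes this identity on to the expectations. We verify it by adding its terms to a random register, which must return to its initial value. Each sample shows one binary position of one addition. ∎

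**The graph.** The graph $\mathcal G_0$ has nine variables: a check $K$, a selector $S\in\{1,2,3,4\}$, queries $Z_A,Z_B,Z_W$, and answers $A,B,W,C$. Its directed edges are
$$K\to Z_A,Z_B,Z_W,C,\qquad S\to Z_W,\qquad Z_A\to A,\qquad Z_B\to B,\qquad Z_W\to W.$$
Every pair of answers except $\{A,B\}$ is joined by a bidirected edge. The answers $A,B$ are bits. The answer $W$ and the entries of $C=(C_1,\dots,C_4)$ lie in $\{-4,\dots,3\}$. Queries are encoded as strings of $O(\log N)$ bits.

**Checks.** A value of $K$ is a triple $(u,k,p)$, where

- $u=(i,j,c,c')$ consists of two vertices and $c,c'\in\{0,1,2,3\}$;
- $k=(h,h',s,t)$, with $h,h'\in\{0,1\}$ and $0\le s,t<N$, is also read as a binary number $0\le k<4N^2$;
- $0\le p<4N$ is a position.

Call $u$ *active* if $c,c'\ge1$ and $(c,c')$ does not fit $(i,j)$. Put $a=c-h$, $a'=c'-h'$, and
$$e_{u,k}(x,y)=[u\text{ active}]\,(-1)^{h+h'}\,\big(x+[a=3,\,s=0]\big)\big(y+[a'=3,\,t=0]\big).$$
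The check has four *wires*. They are the labels
$$(\mathsf r,u,k,p),\quad(\mathsf r,u,k+1,p),\quad(\mathsf z,u,k,p),\quad(\mathsf z,u,k,p+1),$$
with $k+1$ taken modulo $4N^2$ and $p+1$ modulo $4N$. Here $\mathsf r$ marks a register bit and $\mathsf z$ a carry.

**Legal states.** A state is *legal* if all of the following hold:

- $Z_A=(i,\,a\bmod 3,\,s)$ and $Z_B=(j,\,a'\bmod 3,\,t)$;
- $Z_W$ is the $S$-th wire, and $W=C_S$;
- $C_3=0$ if $p=0$, and in all cases
$$C_2+2C_4=C_1+C_3+[p=s+t]\,e_{u,k}(A,B).\tag{2}$$

**The distribution.** To add $2^{s+t}e$ to a $4N$-bit integer with bits $r_p$, set $z_0=0$ and define bits $r'_p$ and integer carries by
$$r'_p+2z_{p+1}=r_p+z_p+[p=s+t]\,e .$$
For $|e|\le4$, all carries lie in $[-2,2]$.

Under $P_0$, the pair $(i,j)$ has law $\pi$. The other bits of $K$, the selector $S$, and the bits $A,B$ are independent and uniform. We add $2^{s+t}e_{u,k}(A,B)$ to a fresh uniform $4N$-bit integer and set $C=(r_p,r'_p,z_p,z_{p+1})$. The queries and $W$ take their legal values. So $P_0$ is supported on legal states and can be sampled without a coloring.

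A distribution *covers* $(i,j)$ if every value of $(K,S)$ that begins with $(i,j)$ has positive probability.

**Lemma 3 (Correctness of the Arithmetic System).**

1. *If $H$ is 3-colorable, then $P_0$ is within $3\cdot2^{-N}$ of an SCM distribution for $\mathcal G_0$.*
2. *If $Q_0\in\mathcal M(\mathcal G_0)$ is supported on legal states, then the pairs it does not cover have $\pi$-probability at least $\gamma(H)$.*

Combining the two lemmas gives our main result. The randomized exponential time hypothesis (rETH; see Impagliazzo and Paturi 2001 for the deterministic form) excludes bounded-error algorithms for $m$-variable 3-SAT that run in time $2^{o(m)}$.

**Theorem 2 (Complexity of Model Testing).**

1. *There is a fixed causal graph on 17 variables that has no $(1/D)$-test running in time $\mathrm{poly}(D)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Fix $\varepsilon\in(0,1)$ and consider graphs on $n$ binary variables. No $\varepsilon$-test runs in time $2^{O(n)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH, there is $c>0$ such that none runs in time $O(2^{2^{cn}})$.*
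3. *There is an $\varepsilon$-test for all graphs that uses $O(D/\varepsilon^2)$ samples and time $D^{O(D)}\mathrm{poly}(1/\varepsilon)$. For binary variables and fixed $\varepsilon$, this time is $2^{2^{O(n)}}$.*

## 5 Testing with a Missing Value

The guards rely on the fact that every state of every variable is well represented in the data. One spare state removes the obstruction for every graph. Let $\mathcal M^*(\mathcal G)$ be the set of distributions that satisfy the global Markov property when each variable has one additional state $*$. We regard $P$ as giving $*$ probability zero.

**Theorem 3 (Soundness of C-LMP up to Missing Values).** *Let $\varepsilon\in(0,1)$ and*
$$\delta(\varepsilon)=\left(\frac{(\varepsilon/2n)^n}{2D^2}\right)^{(n+2)^2}.$$
*If $P$ violates each CI of C-LMP by at most $\delta(\varepsilon)$, then $d(P,\mathcal M^*(\mathcal G))\le\varepsilon$.*

The nearby distribution satisfies all CIs exactly, including those that condition on a missing value. It has a missing entry with probability at most $\varepsilon$. No positivity or faithfulness assumption is needed.

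**Algorithm 1:** TestCI$(\mathcal G,\varepsilon)$

1. Set $\delta=\delta(\varepsilon/2)$. Draw $O(D/\delta^2)$ samples and form their empirical distribution $\hat P$.
2. For each CI $X\perp\!\!\!\perp\mathbf W\mid\mathbf Z$ output by ListCI, reject if
$$d\big(\hat P(x,\mathbf w,\mathbf z),\ \hat P(\mathbf w,\mathbf z)\hat P(x\mid\mathbf z)\big)>\delta.$$
3. Otherwise accept.

**Corollary 1 (Correctness of TestCI).** *With probability at least $2/3$, TestCI accepts if $P\in\mathcal M(\mathcal G)$ and rejects if $d(P,\mathcal M^*(\mathcal G))\ge\varepsilon$. It runs in time $(D/\varepsilon)^{O(n^3)}$.*

## 6 Conclusions

With hidden variables, testing each CI of a graph is a different problem from testing all of them together. For a fixed graph, the first takes polynomial time and the second can be NP-hard. Shorter Markov properties and faster listing algorithms therefore cannot give an efficient test in general. CI testing does have a general guarantee, which is closeness to the model once missing values are allowed. Our lower bounds use worst-case constructions. It remains open to classify the fixed graphs that admit polynomial-time tests on their original state spaces.

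# Appendices

## A Background and Previous Work

### A.1 Background

We use three published results.

**Fact 1** (Richardson 2003, Thm. 1). Let $\mathbf A=An(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. Join two vertices of $\mathbf A$ when both lie in $Pa(\mathbf C)$ for some c-component $\mathbf C$ of $\mathcal G_{\mathbf A}$. Then $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in this undirected graph.

Every d-separation below is read off from Fact 1. A distribution on an ancestral set $\mathbf A$ *factorizes* if it is a product of functions of these sets $Pa(\mathbf C)$. It then satisfies the separations of the undirected graph (Lauritzen 1996, Prop. 3.8). Hence $\mathrm{viol}(P)\le\delta$ whenever every ancestral marginal of $P$ is within $\delta$ of a factorizing distribution.

**Fact 2** (Petrank 1994). There are $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas to graphs with the following property. Satisfiable formulas give 3-colorable graphs. Unsatisfiable formulas give graphs in which every 3-coloring makes at least a fraction $\gamma_0$ of the edges monochromatic.

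**Fact 3.** Consider formulas over the reals built from $m$ integer polynomials of degree at most 4 with $b$-bit coefficients.

- (a) An existential sentence in $k$ variables can be decided in time $\mathrm{poly}(b)(4m)^{O(k)}$ (Renegar 1992).
- (b) A formula with one free variable and two blocks of $k$ quantified variables has a quantifier-free equivalent whose integer coefficients have $b\,2^{O(k^2)}$ bits (Basu, Pollack, and Roy 2006, Thm. 14.16).

### A.2 Related Work

Richardson (2003), Kang and Tian (2009), Hu and Evans (2023), and Jeong et al. (2025) study which exact CIs suffice and how to list them. Kenig (2023) studies when approximate CIs imply other approximate CIs. In Theorem 1, all implied CIs already hold approximately. The impossibility result of Shah and Peters (2020) concerns a single CI with continuous conditioning, while our variables are discrete.

Earlier hardness results have other sources. Membership in a latent-variable model can itself be NP-hard (Pitowsky 1991). Succinctly described models can be hard to distinguish in time polynomial in the number of variables (Bogdanov, Mossel, and Vadhan 2008). In Theorem 2, the full table has polynomial size and exact membership in $\mathcal M(\mathcal G)$ is easy. Makowski (2024), adapting a construction of C. T. Li, uses CIs to forbid value patterns, but those CIs are exact and need not come from a graph.

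Several ideas in our proofs have antecedents:

- The simple guard is a relative of the anti-correlation game for no-signalling players, discussed by Lancien and Winter (2016).
- Holenstein (2009) rounds approximately no-signalling strategies for two players. Lancien and Winter treat more players by allowing them to abstain. This is the closest precedent we know for Theorem 3, though their constraints are linear and are relaxed to inequalities.
- Random color permutations come from the zero-knowledge proof of Goldreich, Micali, and Wigderson (1991). Cross-checking separated answers comes from multi-prover proofs (Ben-Or et al. 1988). Additive masking and repeated squaring are standard.
- The proof of Theorem 3 uses the c-component factors of Tian and Pearl (2002) and an inclusion–exclusion formula of the kind used by Evans and Richardson (2014).

## B Proofs

### B.1 Section 3 Proofs

**Lemma B.1 (Distance Bounds).** *In (a) and (b), let $d(P,Q)\le\varepsilon$.*

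- *(a) If $P(E)=p>\varepsilon$, then $d(P(\cdot\mid E),Q(\cdot\mid E))\le2\varepsilon/p$.*
- *(b) Let $P(E)=0$. For a variable $Z$, put $b(z)=Q(E\mid z)$, with $b(z)=1$ if $Q(z)=0$. Then $\sum_zP(z)b(z)\le2\varepsilon$.*
- *(c) If $d(P,\mathcal M(\mathcal G))\ge\varepsilon_0$, then $P^{\otimes r}$ has distance at least $1-2e^{-r\varepsilon_0^2/2}$ from the model of $r$ disjoint copies of $\mathcal G$.*

*Proof.* (a) For $E'\subseteq E$,
$$p\,|P(E'\mid E)-Q(E'\mid E)|\le|P(E')-Q(E')|+|Q(E)-p|\le2\varepsilon.$$

(b) Since $0\le b\le1$, the sum is at most $\sum_zQ(z)b(z)+\varepsilon=Q(E)+\varepsilon\le2\varepsilon$.

(c) A member of that model is a product of distributions $Q_i\in\mathcal M(\mathcal G)$. Choose events with $P(E_i)-Q_i(E_i)\ge\varepsilon_0$. The expected number of these events that occur differs by at least $r\varepsilon_0$ between the two products. Apply Hoeffding's inequality at the midpoint. ∎

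For any $\mathbf S\subseteq\mathbf V$ and $X\in\mathbf S$, let $\mathbf S_X$ be the c-component of $X$ among the vertices of $\mathbf S$ up to and including $X$. Define
$$q_{\mathbf S}=\prod_{X\in\mathbf S}P\big(X\mid Pa(\mathbf S_X)\setminus\{X\}\big),$$
with conditional distributions on null events fixed arbitrarily. This is a $[0,1]$-valued function of the values of $Pa(\mathbf S)$. It is *multiplicative*: $q_{\mathbf S\cup\mathbf S'}=q_{\mathbf S}q_{\mathbf S'}$ for disjoint sets with no bidirected edge between them. For ancestral $\mathbf A$, the function $q_{\mathbf A}$ is a distribution on $\mathbf A$.

**Lemma B.2 (Approximate Factorization).** *If $P$ violates $X\perp\!\!\!\perp\mathbf W\mid\mathbf Z$ by at most $\delta$, then*
$$d\big(P(x,\mathbf w,\mathbf z),\,P(\mathbf w,\mathbf z)P(x\mid\mathbf z)\big)\le4\delta.$$
*If every CI of C-LMP is violated by at most $\delta$, then $d(P(\mathbf a),q_{\mathbf A})\le4n\delta$ for every ancestral $\mathbf A$.*

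*Proof.* Let $P'$ satisfy the CI, with $d(P,P')\le\delta$. Pass from $P(x,\mathbf w,\mathbf z)$ to $P'(\mathbf w,\mathbf z)P'(x\mid\mathbf z)$, then to $P(\mathbf w,\mathbf z)P'(x\mid\mathbf z)$, and then to $P(\mathbf w,\mathbf z)P(x\mid\mathbf z)$. The first two steps each cost at most $\delta$. The third costs $d(P(\mathbf z)P'(x\mid\mathbf z),P(x,\mathbf z))\le2\delta$. The second claim follows by induction on $|\mathbf A|$, removing the last vertex and using (1). ∎

*Proof of Proposition 1.* For a Markovian graph, $q_{\mathbf V}\in\mathcal M(\mathcal G)$. Apply Lemma B.2. ∎

*Proof of Lemma 1.* A d-separation of $\mathcal G_0$ holds in $\mathcal G$ after adding $T$ to the conditioning set, so $Q_0\in\mathcal M(\mathcal G_0)$. Lemma B.1(a) gives $d(P_0,Q_0)\le4\varepsilon$.

Suppose $E=\{T=1,\mathbf U=\mathbf u\}$ has positive $Q$-probability for some rule and some $\mathbf u\in F$. The graph implies
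$$\{X,M\}\perp\!\!\!\perp\mathbf U\mid T,\qquad\{Y,M\}\perp\!\!\!\perp T\mid\mathbf U,\qquad X\perp\!\!\!\perp Y\mid T,\mathbf U.$$
By the first CI and Lemma B.1(a), the law of $(X,M)$ given $E$ is within $4\varepsilon$ of a pair of equal fair bits. Since $P(\mathbf u)\ge1/(2\Delta)$, the second CI gives $Q(Y\ne M\mid E)\le4\Delta\varepsilon$. The third gives $Q(X\ne Y\mid E)\ge\frac12-4\varepsilon$. Hence $\frac12\le8\varepsilon+4\Delta\varepsilon\le8\Delta\varepsilon$, a contradiction. ∎

**Circuit rules.** Suppose the variables are binary and the legal states are recognized by a circuit of fan-in two. Add each gate as a variable whose parents are its inputs, and let it take its correct value under $P_0$. One rule per gate forbids an incorrect value, and one more forbids the output 0. These rules have width at most 8, and a state that obeys them is legal.

*Proof of Theorem 1(1).*

**Construction.** Let $\ell=2^b$ and $p_t=2^{-2^t}$. The check $K$ consists of $b+3$ independent fair bits, with no parents and no bidirected edges. Two bits give a *type* in $\{0,1,2,3\}$. The *level* $t\in\{0,\dots,\ell-1\}$ is the product of one further bit and the remaining $b$-bit number. The distribution $P_0$ of the queries $Z_A,Z_B,Z_W$ and the answer bits $A,B,W$ is as follows.

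| Type | $(Z_A,Z_B,Z_W)$ | Law of $(A,B)$ | Relation |
|---|---|---|---|
| 0, 1 | $(t,t,t+1)$ | independent $\mathrm{Bernoulli}(p_t)$ | $W=AB$ |
| 2 | $(t,\bot,t)$ | $A\sim\mathrm{Bernoulli}(p_t)$, $B=0$ | $W=A$ |
| 3 | $(\bot,t,t)$ | $A=0$, $B\sim\mathrm{Bernoulli}(p_t)$ | $W=B$ |

Each query is written in $O(b)$ bits, and each of these is a child of every bit of $K$. Each answer is a child of all bits of its own query. The only bidirected edges are $A\leftrightarrow W\leftrightarrow B$.

A state is legal if its queries and relation agree with the table and $(Z_W,W)\ne(\ell,1)$. This is checked by a constant number of additions, comparisons, and selections, and so by a circuit of size $O(b)$. Add the circuit rules and the simple guard. The resulting pair $(\mathcal G,P)$ has $O(b)$ binary variables.

**Small violations.** Given $K$, each answer is $\mathrm{Bernoulli}(p_z)$, where $z$ is its own query and $p_\bot=0$. The answers $A$ and $B$ are independent given $K$. Each of $(Z_A,Z_W)$ and $(Z_B,Z_W)$ determines the level and the row of the table. So every ancestral marginal of $P_0$ factorizes. Adding the gates and $T$ preserves this.

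An ancestral set meets each guard in a subset of $\{X,M,Y\}$, whose conditional law depends only on its parents. A nonempty such subset is a single c-component unless it is $\{X,Y\}$. In that case, replace its conditional law by the product of its conditional marginals. The result factorizes.

The replacement has an effect only when $T=1$ and a rule is broken, because otherwise $X$ or $Y$ is constant. Under $P_0$, a rule is broken only when $(Z_W,W)=(\ell,1)$. Every ancestral marginal of $P$ is therefore within $p_\ell=2^{-2^{2^b}}$ of a factorizing distribution.

**Large distance.** Suppose $Q\in\mathcal M(\mathcal G)$ and $d(P,Q)<1/128$. By Lemma 1, $Q_0$ satisfies the CIs of $\mathcal G_0$, is supported on legal states, and is within $1/32$ of $P_0$. The bits of $K$ are independent and nonconstant under $Q_0$, so every check has positive probability. The graph implies
$$A\perp\!\!\!\perp\{K,B\}\mid Z_A,\qquad B\perp\!\!\!\perp K\mid Z_B,\qquad W\perp\!\!\!\perp K\mid Z_W.$$
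Let $x_z,y_z,w_z$ be the $Q_0$-expectations of $A,B,W$ given that their own query is $z$. Since the queries are functions of $K$,
$$\mathbb E[A\mid K]=x_{Z_A},\qquad\mathbb E[B\mid K]=y_{Z_B},\qquad\mathbb E[AB\mid K]=x_{Z_A}y_{Z_B},\tag{3}$$
and $\mathbb E[W\mid K]=w_{Z_W}$. Legality gives $x_t=y_t=w_t$ and $w_{t+1}=w_t^2$ for $t<\ell$, as well as $w_\ell=0$. Hence $w_0=0$. But $P_0(Z_W=0,W=1)\ge1/8$, a contradiction.

**Few samples.** This argument, including Lemma 1, compares $P$ and $Q$ on only $O(b)$ variables with at most 32 values each. They are $(T,X,M)$ and $(\mathbf U,Y,M)$ for each rule, $T$ paired with each bit of $K$, and $T$ paired with $[Z_W=0,W=1]$. Every $Q\in\mathcal M(\mathcal G)$ thus differs from $P$ by at least $1/128$ on one of them. With $O(\log b)$ samples, all their laws can be estimated to within $1/300$.

**Amplification.** Take a constant number $r$ of independent copies. Lemma B.1(c) raises the distance to $\varepsilon$, and the ancestral marginals remain within $rp_\ell$ of factorizing. Choose the largest $b$ that fits in $n$ variables and pad with isolated fair bits. ∎

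*Proof of Theorem 1(2).* We may assume that $\varepsilon$ is rational. Let
$$\Phi(P)=\sum\big(P(\mathbf x,\mathbf y,\mathbf z)P(\mathbf z)-P(\mathbf x,\mathbf z)P(\mathbf y,\mathbf z)\big)^2,$$
summed over all d-separations and all values. This quartic has $O(n)$-bit coefficients, and its zeros in the probability simplex form $\mathcal M(\mathcal G)$. Also $\Phi(P)\le8^n(4\,\mathrm{viol}(P))^2$.

Consider the reals $t$ for which some distribution $P$ satisfies $\Phi(P)\le t$ and $\|P-Q\|_2^2\ge\varepsilon^2/D$ for all $Q\in\mathcal M(\mathcal G)$. This set contains $\Phi(P)$ whenever $d(P,\mathcal M(\mathcal G))\ge\varepsilon$. If it is empty, we are done. Otherwise, by compactness, it equals $[t_0,\infty)$ with $t_0>0$.

By Fact 3(b), $t_0$ is a root of a nonzero integer polynomial with $2^{O(D^2)}$-bit coefficients. Cauchy's root bound gives $t_0\ge2^{-2^{O(D^2)}}$. The claim follows because $D=2^n$. ∎

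### B.2 Section 4 Proofs

*Proof of Lemma 2(1).* Let $\chi$ be a proper coloring. Each variable of $\mathbf V_0$ follows the given SCM when $T=1$ and takes a private uniform value when $T=0$. Generate $I$ and then $J$ according to $\pi$. For each rule, take independent uniform exogenous permutations $\rho,\rho'$ and set $M=\rho'\rho^{-1}$.

Let $(\Pi,\Pi')=(\rho,\rho')$ if $T=1$, and let both be the identity otherwise. Let $(Y,Y')=(\rho\chi(I),\rho'\chi(J))$ if $\mathbf U\in F$, and $(1,1)$ otherwise. This is an SCM with graph $\mathcal G$.

The permutation $M$ is uniform and independent of $\rho$. When $\mathbf U\in F$, the pair $(Y,M^{-1}Y')=(\rho\chi(I),\rho\chi(J))$ is uniform among the fitting pairs. So the guard variables have the same conditional law as under $P$ at every value of $(T,\mathbf V_0,I,J)$ in the support of $P$. The distance is therefore at most $\delta$. ∎

*Proof of Lemma 2(2).* As in Lemma 1, $Q_0\in\mathcal M(\mathcal G_0)$ and $d(P_0,Q_0)\le4\varepsilon$. Suppose $Q(T=1,\mathbf U=\mathbf u)>0$ for some rule and some $\mathbf u\in F$. Let
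$$E_{ij}=\{T=1,\ \mathbf U=\mathbf u,\ I=i,\ J=j\}.$$
Since $(I,J)$ is independent of $(T,\mathbf U)$, this event has positive probability whenever $Q(i,j)>0$. The graph implies
$$\{\Pi,\Pi',M\}\perp\!\!\!\perp\mathbf U\cup\{I,J\}\mid T,\qquad\{Y,Y',M\}\perp\!\!\!\perp T\mid\mathbf U,I,J,$$
$$\{\Pi,Y\}\perp\!\!\!\perp\{\Pi',Y',J\}\mid T,\mathbf U,I,\qquad\{\Pi',Y'\}\perp\!\!\!\perp I\mid T,\mathbf U,J.$$

The first CI and Lemma B.1(a) give $Q(M\ne\Pi'\Pi^{-1}\mid E_{ij})\le4\varepsilon$.

Let $b_{ij}$ be the probability, given $E_{ij}$, that $(Y,M^{-1}Y')$ does not fit $(i,j)$. Put $b_{ij}=1$ if $Q(i,j)=0$. By the second CI, $b_{ij}$ is unchanged if we drop the condition $T=1$. Apply Lemma B.1(b) with $Z=(\mathbf U,I,J)$ to the event that $\mathbf U\in F$ and the pair does not fit. Since $P(\mathbf u)\ge1/(2\Delta)$, we obtain $\sum\pi(i,j)b_{ij}\le4\Delta\varepsilon$.

By the last two CIs, the colors $\Pi^{-1}Y$ and $\Pi'^{-1}Y'$ are independent given $E_{ij}$. The law of the first depends only on $i$, and the law of the second only on $j$. Draw all $f(i)$ and $g(j)$ independently from these laws, and arbitrarily where a law is undefined.

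If $M=\Pi'\Pi^{-1}$, then $(\Pi^{-1}Y,\Pi'^{-1}Y')$ is the image of $(Y,M^{-1}Y')$ under $\Pi^{-1}$. Permuting colors preserves fitting. So $(f(i),g(j))$ fails to fit $(i,j)$ with probability at most $4\varepsilon+b_{ij}$. Averaging over $\pi$ gives $\gamma(H)\le4\varepsilon+4\Delta\varepsilon\le8\Delta\varepsilon$, a contradiction. ∎

*Proof of Lemma 3.* Both parts use one identity. For real arrays $x,y$ indexed by queries, and $0\le a\le3$, put
$$\xi_{i,a}=[a=3]+\sum_s2^sx_{(i,\,a\bmod3,\,s)},$$
and define $\xi'_{j,a}$ from $y$ in the same way. For active $u=(i,j,c,c')$, expanding the right side shows that
$$\sum_k2^{s+t}e_{u,k}(x_{Z_A},y_{Z_B})=(\xi_{i,c}-\xi_{i,c-1})(\xi'_{j,c'}-\xi'_{j,c'-1}),\tag{4}$$
where $Z_A,Z_B$ are the legal queries for $(u,k)$.

**Part 1.** Let $\chi$ be a proper coloring. Generate $K$, $S$, and the queries as in $P_0$. The remaining exogenous variables are independent uniform $N$-bit integers $X_i,X'_j$ and uniform $4N$-bit integers $R_{u,0}$.

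On query $(i,a,s)$ with $a\in\{0,1,2\}$, let $A$ be bit $s$ of $X_i+[\chi(i)\le a]$ modulo $2^N$. Define $B$ likewise from the $X'_j$. For $0\le k<4N^2$, obtain $R_{u,k+1}$ from $R_{u,k}$ by adding $2^{s+t}e_{u,k}$ modulo $2^{4N}$. Here $e_{u,k}$ is evaluated at the answers to the queries of $(u,k)$.

On check $(u,k,p)$, let $C$ report $(r_p,r'_p,z_p,z_{p+1})$ from this addition. On wire $(\mathsf r,u,k,p)$ or $(\mathsf z,u,k,p)$, let $W$ report $r_p$ or $z_p$, respectively. Invalid queries receive the answer 0. Since $A$ and $B$ share no exogenous variable, this SCM has graph $\mathcal G_0$.

For a fixed check, $A$, $B$, and $R_{u,k}$ are independent and uniform. So the variables other than $W$ have exactly their joint law under $P_0$. Moreover $W=C_S$, unless $z_{4N}\ne0$ in this addition or $R_{u,4N^2}\ne R_{u,0}$.

The first exception has probability at most $2^{-2N}$, because $|2^{s+t}e_{u,k}|\le2^{2N}$. The second is impossible for inactive $u$. For active $u$, suppose that neither $X_i$ nor $X'_j$ equals $2^N-1$. By (4), the total added is $[\chi(i)=c][\chi(j)=c']$. This is zero, since $(\chi(i),\chi(j))$ fits $(i,j)$ and $(c,c')$ does not. The two exceptions have total probability at most $3\cdot2^{-N}$.

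**Part 2.** Define $x,y,w$ as conditional expectations under $Q_0$, as in the proof of Theorem 1. Set them to zero at queries of probability zero. Equation (3) holds for the same reason as before.

Let $(i,j)$ be covered, and let $\kappa$ be a check beginning with $(i,j)$. We have $C\perp\!\!\!\perp S\mid K$ and $W\perp\!\!\!\perp\{K,S\}\mid Z_W$. For $m=1,\dots,4$, it follows that
$$\mathbb E[C_m\mid\kappa]=\mathbb E[C_m\mid\kappa,S=m]=\mathbb E[W\mid\kappa,S=m],$$
which is the value of $w$ at the $m$-th wire of $\kappa$. Taking expectations in (2) gives
$$w_{\mathsf r,u,k+1,p}+2w_{\mathsf z,u,k,p+1}=w_{\mathsf r,u,k,p}+w_{\mathsf z,u,k,p}+[p=s+t]\,e_{u,k}(x_{Z_A},y_{Z_B}).$$
Legality also gives $w_{\mathsf z,u,k,0}=0$.

Multiply by $2^p$ and sum over $p$. The carries telescope to zero, because position $4N$ is identified with position 0. Then sum over $k$. The register terms cancel, because $k$ is cyclic. Hence (4) vanishes for every active $u$ beginning with $(i,j)$.

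For every vertex $i$, we have $\xi_{i,3}-\xi_{i,0}=1$. So there is a color $f(i)$ with $\xi_{i,f(i)}\ne\xi_{i,f(i)-1}$. Choose $g(j)$ from $\xi'$ in the same way. For covered $(i,j)$, the tuple $(i,j,f(i),g(j))$ cannot be active. Thus $(f(i),g(j))$ fits every covered pair, and the claim follows from the definition of $\gamma(H)$. ∎

*Proof of Theorem 2(1).* Take the arithmetic system with the single rule that $\mathbf V_0$ is legal, and add the coloring guard. The graph has $9+8=17$ variables and does not depend on $H$. The width $\Delta$ is the number of states of $\mathbf V_0$, and $D=3888N^2\Delta=\mathrm{poly}(N)$. Given $H$, we can sample from $P$ in expected polynomial time.

Suppose $H$ is not 3-colorable. Then $\gamma(H)\ge1/N^2$, so Lemma 2 enforces the rules at radius $2/D$. Suppose some $Q\in\mathcal M(\mathcal G)$ lies within this radius. Every value of $(K,S)$ in the support of $P_0$ has probability at least $1/(2\Delta)>8/D$. So $Q_0$ covers the support of $\pi$, contradicting Lemma 3(2). Hence $d(P,\mathcal M(\mathcal G))\ge2/D$.

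Suppose $H$ is 3-colorable. By Lemmas 2(1) and 3(1), $P$ is within $3\cdot2^{-N}$ of an SCM distribution. Let each mechanism independently output a uniform value with probability $2^{-N}$. The result is a strictly positive SCM distribution within $(n+3)2^{-N}$ of $P$. An algorithm drawing $2^{o(N)}$ samples has the same acceptance probability on the two distributions, up to $o(1)$.

A $\mathrm{poly}(D)$-time $(1/D)$-test, run on samples from $P$, therefore decides 3-colorability with bounded error in polynomial time. ∎

*Proof of Theorem 2(2).* Given a 3-CNF formula on $m$ variables, obtain $H$ from Fact 2. Pad it with isolated vertices so that $N$ is a power of two and $m\le N\le\mathrm{poly}(m)$.

To *split* a variable, replace it by the bits that encode it, give each bit all edges of the variable, and join the bits by bidirected edges. By Fact 1, d-separations between whole variables are preserved. An SCM for the original graph gives an SCM for the split graph.

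Split all variables of the arithmetic system. Then delete the bidirected edges inside $S$ and inside $K$, except those among the bits of $(i,j)$. Deleting edges preserves separations. The SCM of Lemma 3 remains valid, because the affected bits are independent.

Legality is checked by a constant number of additions, comparisons, and selections on $O(\log N)$ bits, so it has a circuit of size $O(\log N)$. Add the circuit rules and the coloring guard, with $\Delta\le8$. Finally, split the guard variables.

Unused codes of $\Pi,\Pi',M,Y,Y'$ are decoded as a fixed valid value. The proof of Lemma 2(2) never conditions on these five variables, so it applies to their decoded values. The graph has $O(\log N)$ binary variables.

Suppose the formula is unsatisfiable. Then $\gamma(H)\ge\gamma_0/2$, and the rules are enforced at radius $\varepsilon_0=\gamma_0/200$. Let $Q\in\mathcal M(\mathcal G)$ lie within this radius. Under $Q_0$, the pair $(i,j)$ and the other individual bits of $(K,S)$ are mutually independent, and each of those bits is nonconstant. So $Q_0$ covers every pair to which it gives positive probability. The remaining pairs have $\pi$-probability at most $4\varepsilon_0<\gamma(H)$, contradicting Lemma 3(2).

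Hence $d(P,\mathcal M(\mathcal G))\ge\varepsilon_0$. By Lemma B.1(c), a constant number of copies raises this distance to $\varepsilon$. The total number of variables is $n\le c_1\log_2m$, where $c_1$ depends only on $\varepsilon$.

If the formula is satisfiable, the product is within $O(n2^{-N})$ of a strictly positive SCM distribution, as in part 1. A test running in time $2^{O(n)}$ thus puts 3-SAT in BPP. With $c=1/(2c_1)$, a test running in time $O(2^{2^{cn}})$ decides 3-SAT in time $2^{\sqrt m}\,\mathrm{poly}(m)$, contrary to rETH. ∎

*Proof of Theorem 2(3).* With $O(D/\varepsilon^2)$ samples, $d(P,\hat P)\le\varepsilon/3$ with probability at least $2/3$. Accept if and only if some distribution $Q$ has $\Phi(Q)=0$ and $d(\hat P,Q)\le\varepsilon/3$. Using slack variables for the absolute values, this is an existential sentence with $O(D)$ variables and $O(D)$ polynomials. Apply Fact 3(a). ∎

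### B.3 Section 5 Proofs

*Proof of Theorem 3.* Put
$$\eta=\frac{\varepsilon}{2n},\quad\beta=1-\eta,\quad\tau=\frac{\eta^n}{2D^2},\quad\theta=\tau^{n+2},\quad\zeta=4n\,\delta(\varepsilon)=4n\theta^{n+2}.$$
Since $\tau\le1/(16n)$, we have $\theta\le1/(32n^2)$, and so $\zeta\le\theta^{n+1}/(8n)$. By Lemma B.2,
$$d(P(\mathbf a),q_{\mathbf A})\le\zeta\quad\text{for every ancestral }\mathbf A.\tag{5}$$

**Construction.** We delete very rare patterns and slightly inflate all the others, so that the inflation absorbs the errors. Let $\lambda_{\mathbf S}$ be the indicator that $q_{\mathbf C}\ge\theta$ for every AC $\mathbf C\subseteq\mathbf S$. Define
$$\mu_{\mathbf S}=\lambda_{\mathbf S}\prod_{\mathbf C}\big(\beta^{|\mathbf C|}q_{\mathbf C}+\tau^{|\mathbf C|}\big),$$
where the product is over the c-components of $\mathcal G_{\mathbf S}$. Both $\lambda_{\mathbf S}$ and $\mu_{\mathbf S}$ are multiplicative and depend only on the values of $Pa(\mathbf S)$.

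For ancestral $\mathbf A$, let $\partial\mathbf A$ be the set of vertices outside $\mathbf A$ whose incoming directed edges all start in $\mathbf A$. Consider a state whose non-missing variables are $\mathbf A$, with values $\mathbf a$. Give it weight zero if $\mathbf A$ is not ancestral. Otherwise give it weight
$$Q(\mathbf a,*)=\sum_{\mathbf T\subseteq\partial\mathbf A}(-1)^{|\mathbf T|}\sum_{\mathbf t}\mu_{\mathbf A\cup\mathbf T}(\mathbf a,\mathbf t).\tag{6}$$

**Step 1: marginals and factorization.** We claim that the marginal of $Q$ on an ancestral set $\mathbf B$ is given by (6) with $\partial\mathbf A$ replaced by $\partial\mathbf A\cap\mathbf B$. It suffices to sum out one vertex $X$ that has no child in $\mathbf B$. Let $\mathbf A$ be the non-missing part of $\mathbf B\setminus\{X\}$.

- If $\mathbf A$ is not ancestral, neither is $\mathbf A\cup\{X\}$, and all weights vanish.
- If $\mathbf A$ is ancestral and $X\notin\partial\mathbf A$, only $X=*$ contributes.
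- If $X\in\partial\mathbf A$, the states with $X\ne*$ cancel exactly the terms with $X\in\mathbf T$.

This proves the claim. Taking $\mathbf B=\emptyset$ shows that $Q$ has total weight one.

By multiplicativity, the formula for the marginal on $\mathbf B$ is a product over the c-components $\mathbf C$ of $\mathcal G_{\mathbf B}$. The factor for $\mathbf C$ depends only on $Pa(\mathbf C)$. The indicator that $\mathbf A$ is ancestral splits in the same way. So every ancestral marginal factorizes, and $Q\in\mathcal M^*(\mathcal G)$ once we show that $Q\ge0$.

If $\lambda_{\mathbf A}(\mathbf a)=0$, every term of (6) vanishes. In Steps 2 and 3, fix an ancestral $\mathbf A$ and values $\mathbf a$ with $\lambda_{\mathbf A}(\mathbf a)=1$.

**Step 2: an estimate.** Let $\mathbf O'$ be a union of c-components of $\mathcal G_{\mathbf A}$. Let $\mathbf T\subseteq\partial\mathbf A$ have no bidirected edge to $\mathbf O'$, and put $\mathbf S=(\mathbf A\setminus\mathbf O')\cup\mathbf T$. We show that
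$$\Big|\sum_{\mathbf t}\lambda_{\mathbf S}q_{\mathbf S}-q_{\mathbf A\setminus\mathbf O'}\Big|\le3D\theta.\tag{7}$$

By (5), $|\sum_{\mathbf t}q_{\mathbf A\cup\mathbf T}-q_{\mathbf A}|\le2\zeta$. Dividing by $q_{\mathbf O'}\ge\theta^n$ gives $|\sum_{\mathbf t}q_{\mathbf S}-q_{\mathbf A\setminus\mathbf O'}|\le\theta$. It remains to show that $q_{\mathbf S}\le2\theta$ wherever $\lambda_{\mathbf S}=0$.

Fix such a $\mathbf t$ and an AC $\mathbf C\subseteq\mathbf S$ with $q_{\mathbf C}<\theta$. We may assume $q_{\mathbf S}\ge\theta$, so that $q_{\mathbf A\cup\mathbf T}\ge\theta^{n+1}$. By (5), every ancestral $\mathbf B\subseteq\mathbf A\cup\mathbf T$ then has $q_{\mathbf B}\ge\theta^{n+1}-2\zeta\ge\theta^{n+1}/2$.

Pass from $\mathbf A\cup\mathbf T$ to $An(\mathbf C)$ by deleting vertices in reverse topological order. All intermediate sets are ancestral. At a step from $\mathbf B$ to $\mathbf B'$, equation (5) gives
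$$q_{\mathbf B}\le q_{\mathbf B'}+2\zeta\le\Big(1+\frac1{2n}\Big)q_{\mathbf B'}.$$
If the deleted vertex lies in $\mathbf S$, cancel the positive common factor $q_{\mathbf B\cap\mathbf O'}$ to get $q_{\mathbf B\cap\mathbf S}\le(1+\frac1{2n})q_{\mathbf B'\cap\mathbf S}$. Otherwise $\mathbf B\cap\mathbf S$ does not change. There are at most $n$ steps, and $\mathbf C$ is a c-component of the subgraph on $An(\mathbf C)\cap\mathbf S$. Therefore
$$q_{\mathbf S}\le2q_{An(\mathbf C)\cap\mathbf S}\le2q_{\mathbf C}<2\theta.$$
This proves (7).

**Step 3: nonnegativity.** Expand the products in (6), and let $\mathbf O$ be the union of the c-components for which the term $\tau^{|\mathbf C|}$ is chosen. Then $\mathbf O$ ranges over the subsets of $\mathbf A\cup\partial\mathbf A$ that have no bidirected edge to $\mathbf A\setminus\mathbf O$. Let $\mathbf B_{\mathbf O}$ consist of the vertices of $\partial\mathbf A\setminus\mathbf O$ with no bidirected edge to $\mathbf O$.

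No vertex of $\partial\mathbf A$ has a child in $\mathbf A\cup\partial\mathbf A$, so the sums over values separate:
$$Q(\mathbf a,*)=\sum_{\mathbf O}(-1)^{|\mathbf O\setminus\mathbf A|}\tau^{|\mathbf O|}N_{\mathbf O}\,\beta^{|\mathbf A\setminus\mathbf O|}\sum_{\mathbf T\subseteq\mathbf B_{\mathbf O}}(-\beta)^{|\mathbf T|}\sum_{\mathbf t}(\lambda q)_{(\mathbf A\setminus\mathbf O)\cup\mathbf T}.$$
Here $N_{\mathbf O}$ is the sum of $\lambda_{\mathbf O}$ over the values of $\mathbf O\setminus\mathbf A$. It satisfies $0\le N_{\mathbf O}\le D$, and $N_{\mathbf O}=1$ if $\mathbf O\subseteq\mathbf A$.

Apply (7) with $\mathbf O'=\mathbf O\cap\mathbf A$, and use $2^n\le D$. Up to an error of at most $3D^4\theta$, the weight equals
$$\sum_{\mathbf O}(-1)^{|\mathbf O\setminus\mathbf A|}\tau^{|\mathbf O|}N_{\mathbf O}\,\beta^{|\mathbf A\setminus\mathbf O|}q_{\mathbf A\setminus\mathbf O}\,\eta^{|\mathbf B_{\mathbf O}|}.$$

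Group these terms by $\mathbf O'$. Each group contains the term $\mathbf O=\mathbf O'$, and each of its other terms has an extra factor of $\tau$. So the group sums to at least
$$\tau^{|\mathbf O'|}\beta^{|\mathbf A\setminus\mathbf O'|}q_{\mathbf A\setminus\mathbf O'}\,(\eta^n-D^2\tau),$$
which is nonnegative because $\eta^n-D^2\tau=D^2\tau$. The group $\mathbf O'=\mathbf A$ contributes at least $D^2\tau^{n+1}$. Since $3D^2\tau\le1$, this is at least the error $3D^4\tau^{n+2}$. Hence $Q\ge0$.

**Step 4: distance.** On states with no missing value, $Q=\mu_{\mathbf V}$. Where $\lambda_{\mathbf V}=1$, we have $Q\ge(1-n\eta)q_{\mathbf V}$. Where $\lambda_{\mathbf V}=0$, some AC $\mathbf C$ has $q_{An(\mathbf C)}\le q_{\mathbf C}<\theta$, so (5) gives $P(\mathbf v)\le\theta+\zeta\le2\theta$. Therefore
$$d(P,Q)=\sum_{\mathbf v}\big(P(\mathbf v)-Q(\mathbf v)\big)_+\le n\eta+\zeta+2D\theta\le\frac\varepsilon2+3D\tau\le\varepsilon.\qquad∎$$

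*Proof of Corollary 1.* With probability at least $2/3$, we have $d(P,\hat P)\le\delta/4$. Assume this holds. If $P\in\mathcal M(\mathcal G)$, Lemma B.2 shows that every statistic is at most $\delta$, so the algorithm accepts.

Conversely, each statistic is an upper bound on the violation of its CI by $\hat P$. If the algorithm accepts, Theorem 3 puts $\hat P$ within $\varepsilon/2$ of $\mathcal M^*(\mathcal G)$. Then $d(P,\mathcal M^*(\mathcal G))<\varepsilon$. The running time is polynomial in $D$ and $1/\delta$. ∎

## C Frequently Asked Questions

**Q1. Does Theorem 2 conflict with the correctness of C-LMP or ListCI?**

**Answer.** No. Given exact probabilities, ListCI decides membership in $\mathcal M(\mathcal G)$ in time $\mathrm{poly}(D)$. In our construction, the coloring is encoded in digits of the probabilities that polynomially many samples do not reveal.

**Q2. Would assuming that $P$ is strictly positive help?**

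**Answer.** Not without a quantitative lower bound on its probabilities. Mixing in a sufficiently small amount of the uniform distribution makes our examples strictly positive and preserves the lower bounds.

**Q3. How can Theorem 2 and Corollary 1 both hold?**

**Answer.** They concern different alternatives. The distribution in Theorem 1 is close to $\mathcal M^*(\mathcal G)$ and far from $\mathcal M(\mathcal G)$. An analyst who knows that the variables are binary has decisive evidence against the graph, but CI tests applied one at a time do not detect it.
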